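# The price of asymmetry in networked estimation with energy harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** An energy-harvesting scheduler serves independent, memoryless, finite-variance sources over a unicast network. Vasconcelos, Gagrani, Nayyar and Mitra showed that a threshold rule around fixed centers is globally optimal when the densities are symmetric and unimodal. We determine how much of this guarantee survives without symmetry. For log-concave sources, centering at the mean costs at most $2e^2$ times the optimum, whatever the dimensions, number of sensors, battery and horizon. The factor improves to $e^2$ for sources with independent coordinates, and to $e^2+o(1)$ for sources of growing effective dimension. Both improvements are sharp. In the second case, no center chosen from the density alone has a better worst case. For scalar unimodal sources, the best factor for such centers is exactly $4$. No finite factor exists for planar unimodal sources or, uniformly in the dimension, for convex measures with polynomial tails.

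## I. Introduction

A scheduler with limited bandwidth and energy must leave most measurements unsent. The estimators can still learn from its silence, but what they learn depends on the scheduling rule. Joint design is therefore a non-convex team problem.

Vasconcelos et al. [1] solved this problem for independent sources with spherically symmetric, unimodal densities. An estimator that receives nothing outputs the center of symmetry. The scheduler sends the measurement farthest from its center, provided that the distance exceeds a threshold. The estimators need neither memory nor knowledge of the battery.

Many measurements, such as delays and concentrations, are skewed. For them, the best response to silence is near the mode when silence is rare, and is the mean when the battery is empty. One center cannot serve both purposes. We ask how much is lost by keeping the architecture of [1] nonetheless.

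### A. Related literature

The optimality results of [1]–[4] rest on symmetry and unimodality. For other distributions, Molin and Hirche [5] gave an iterative design and observed large gains from biased estimators. Vasconcelos and Mitra [6] computed local optima of the one-shot networked problem. Neither work bounds the distance to the global optimum for asymmetric sources.

Anderson's inequality [7] shows that, for a symmetric unimodal density, a ball has the most mass when it is centered at the point of symmetry. For a log-concave density $p$ on $\mathbb R^n$ with mean $b$, Fradelizi [8] proved that $\sup p\le e^np(b)$. This covers infinitesimal balls. Our main tool, Lemma 3, extends his inequality to Gaussian windows of every width, with the same sharp dilation factor $e$.

Its proof combines two known ideas. One is the Gaussian (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey [9], of which non-symmetric versions appear in [10]–[12]. The other is the decomposition of a measure into its posteriors under Gaussian noise, a fixed-time form of Eldan's stochastic localization [13]. Localization and Gaussian tilts were applied to small-ball probabilities in [14]–[16]. The information expansion in Section IV comes from [1].

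### B. Contributions

- We show that the worst-case loss of a fixed center equals a geometric quantity of the source density.
- For log-concave sources centered at the mean, we bound this quantity by $2e^2$. We obtain the sharp value $e^2$ for independent coordinates and in the limit of large effective dimension.
- We construct sources that limit every rule for choosing the center from the density.

### C. Organization

Sections II and III state the problem and the results. Section IV reduces the problem to a single density. Sections V and VI prove the upper bounds, and Section VII gives the examples. Section VIII treats weights and packet drops, and Section IX concludes.

### D. Notation

The letter $e$ denotes Euler's number, $\|\cdot\|$ is the Euclidean norm, and $s_+=\max\{s,0\}$. A probability density function (pdf) $p$ is *log-concave* if $\log p$ is concave, and *unimodal* if every set $\{p>t\}$ is convex. Its mean is $b$ and its covariance is $\Sigma$. Its *effective dimension* is $\operatorname{tr}\Sigma/\lambda_{\max}(\Sigma)$.

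## II. Problem statement

### A. Basic definitions

We use the model of [1] with $N\ge2$ sensors and horizon $T$. Sensor $i$ observes $X^i_t\in\mathbb R^{n_i}$, which has pdf $p_i$ and finite variance. All observations are mutually independent.

The scheduler chooses $U_t\in\{0,1,\dots,N\}$, where $0$ means silence and is forced when the battery is empty. The battery has capacity $B<T$ and evolves as
$$E_1=B,\qquad E_{t+1}=\min\{E_t-\mathbb I(U_t\ne0)+Z_t,\ B\}.$$
The harvests $Z_t\in\mathbb Z_{\ge0}$ are i.i.d. and independent of the sources. Estimator $i$ receives $Y^i_t=X^i_t$ if $U_t=i$, and $Y^i_t=\varnothing$ otherwise.

### B. Information and strategies

The scheduler knows $(\mathbf X_{1:t},E_{1:t},\mathbf Y_{1:t-1})$. Estimator $i$ computes $\hat X^i_t$ from $Y^i_{1:t}$. Under the *expanded* information structure of [1], it also knows $E_{1:t}$ and $\mathbf Y_{1:t-1}$.

The estimators are *centered at* $\mathbf a=(a^1,\dots,a^N)$ if $\hat X^i_t=X^i_t$ when $U_t=i$ and $\hat X^i_t=a^i$ otherwise.

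### C. Cost

For a communication cost $c\ge0$, the objective is
$$\sum_{t=1}^T\mathbb E\Big[\sum_{i=1}^N\|X^i_t-\hat X^i_t\|^2+c\,\mathbb I(U_t\ne0)\Big].$$
Let $\mathcal J^\star$ be its infimum, $\bar{\mathcal J}$ its infimum under expanded information, and $\mathcal J(\mathbf a)$ its infimum with estimators centered at $\mathbf a$. Then
$$\bar{\mathcal J}\le\mathcal J^\star\le\mathcal J(\mathbf a).$$
The last value is attained by the threshold rule of [1] (Lemma 1). The result of [1] is that the three values agree for symmetric unimodal sources centered at their points of symmetry.

### D. Signaling

A design can signal by moving its silence region. To measure the possible gain, let $X\sim p$ and define
$$\mathcal G(a,r)=\mathbb E\big(1-\|X-a\|^2/r^2\big)_+=\int_0^1 2s\,\mathbb P(\|X-a\|\le rs)\,ds.\tag{1}$$

**Definition 1 (Centering loss).** The loss $\Lambda(p,a)$ is the least $\lambda\ge1$ such that
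$$\mathcal G(a,\sqrt\lambda\,r)\ge\mathcal G(a',r)\quad\text{for all }a'\text{ and all }r>0.\tag{2}$$
It is infinite if there is no such $\lambda$.

Setting $\kappa=r^2$ shows that (2) is equivalent to
$$\mathbb E\min\{\|X-a\|^2/\lambda,\kappa\}\le\mathbb E\min\{\|X-a'\|^2,\kappa\}\quad\text{for all }a'\text{ and all }\kappa>0.\tag{3}$$
By monotone convergence, (3) then also holds for $\kappa=\infty$.

## III. Main results

**Theorem 1.**

(i) In every instance of the model,
$$\mathcal J(\mathbf a)\le\max_i\Lambda(p_i,a^i)\,\bar{\mathcal J}.$$

(ii) Let $1\le\lambda<\Lambda(p,a)$. There is an instance with $N=2$, $p_1=p$, a scalar Gaussian second source, $c=0$ and no harvesting, in which $\mathcal J(a,a^2)>\lambda\mathcal J^\star$ for every second center $a^2$.

Thus $\Lambda$ is exactly the worst-case cost ratio. The next two theorems evaluate it.

**Theorem 2.** Let $p$ be a log-concave pdf on $\mathbb R^n$ with mean $b$.

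(i) We have $\Lambda(p,b)\le2e^2$.

(ii) If the coordinates are independent, in particular if $n=1$, then $\Lambda(p,b)\le e^2$.

(iii) For each $\varepsilon>0$ there is a number $d_\varepsilon$, independent of $n$, such that $\Lambda(p,b)\le e^2+\varepsilon$ whenever the effective dimension is at least $d_\varepsilon$.

(iv) If $p$ is instead any unimodal pdf on $\mathbb R$ with mode $m$, then $\Lambda(p,m)\le4$.

**Theorem 3.**

(i) For $n$ independent standard exponential coordinates, $\Lambda(p,b)=e^2$.

(ii) There are log-concave pdfs $p_n$, with effective dimension tending to infinity, such that $\inf_a\Lambda(p_n,a)\to e^2$.

(iii) The supremum of $\inf_a\Lambda(p,a)$ over unimodal pdfs on $\mathbb R$ is $4$.

(iv) That supremum is infinite over unimodal pdfs on $\mathbb R^2$. For each fixed $\alpha>2$, it is also infinite over all $n$ and all pdfs on $\mathbb R^n$ for which $p^{-1/(n+\alpha)}$ is convex.

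*Remark 1.* The upper bounds hold even against estimators that see the battery and all past packets. The lower bounds concern centers chosen from the pdf, as in [1]. They do not cover centers retuned for each battery and horizon.

## IV. Reduction to a single source

Write $d_i(\mathbf a)=\|X^i-a^i\|^2$ and
$$\Phi(\mathbf d;C^0,C^1)=\sum_id_i+\min\{C^0,\ C^1-\max_id_i\}.$$
For a function $\mathcal V$ of the battery level $k$, let
$$\mathcal C^0\mathcal V(k)=\mathbb E\mathcal V(\min\{k+Z,B\}),\qquad \mathcal C^1\mathcal V(k)=c+\mathbb E\mathcal V(\min\{k-1+Z,B\}),$$
with the convention $\mathcal C^1\mathcal V(0)=\infty$. Starting from zero at time $T+1$, define
$$\mathcal V^{\mathbf a}_t=\mathbb E\,\Phi\big(\mathbf d(\mathbf a);\mathcal C^0\mathcal V^{\mathbf a}_{t+1},\mathcal C^1\mathcal V^{\mathbf a}_{t+1}\big),\qquad 
\bar{\mathcal V}_t=\inf_{\mathbf a'}\mathbb E\,\Phi\big(\mathbf d(\mathbf a');\mathcal C^0\bar{\mathcal V}_{t+1},\mathcal C^1\bar{\mathcal V}_{t+1}\big).$$
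The next lemma is the part of the argument in [1] that needs no symmetry.

**Lemma 1.** We have $\mathcal J(\mathbf a)=\mathcal V^{\mathbf a}_1(B)$ and $\bar{\mathcal J}\ge\bar{\mathcal V}_1(B)$. The first value is attained by sending a source with the largest $d_i$ whenever $\max_id_i>(\mathcal C^1\mathcal V^{\mathbf a}_{t+1}-\mathcal C^0\mathcal V^{\mathbf a}_{t+1})(E_t)$.

*Proof.* With fixed centers, the scheduler faces a Markov decision process whose Bellman recursion is the one for $\mathcal V^{\mathbf a}_t$. The stated rule attains the minimum in $\Phi$.

Now fix any strategies with expanded information, and let $H_t=(\mathbf X_{1:t-1},E_{1:t})$. The estimates $\mathbf A_t$ that would be used on receiving $\varnothing$ are functions of $H_t$. Given $(H_t,\mathbf X_t)$, the stage cost plus $\bar{\mathcal V}_{t+1}(E_{t+1})$ has conditional mean at least
$$\Phi\big(\mathbf d(\mathbf A_t);\mathcal C^0\bar{\mathcal V}_{t+1}(E_t),\mathcal C^1\bar{\mathcal V}_{t+1}(E_t)\big).$$
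Since $\mathbf X_t$ is independent of $H_t$, the mean of this expression given $H_t$ is at least $\bar{\mathcal V}_t(E_t)$. Take expectations and sum over $t$. ∎

*Proof of Theorem 1.* (i) Let $\lambda=\max_i\Lambda(p_i,a^i)$, which we may assume finite. We show that $\mathcal V^{\mathbf a}_t\le\lambda\bar{\mathcal V}_t$ by backward induction. The function $\Phi$ is homogeneous, and it is nondecreasing in $C^0$ and $C^1$. Since $c\le\lambda c$, the induction hypothesis gives
$$\mathcal V^{\mathbf a}_t\le\lambda\,\mathbb E\,\Phi\big(\mathbf d(\mathbf a)/\lambda;\mathcal C^0\bar{\mathcal V}_{t+1},\mathcal C^1\bar{\mathcal V}_{t+1}\big).$$
As a function of one coordinate $d_i$, $\Phi$ has the form $u+\min\{d_i,\kappa\}$, where $u$ and $\kappa\in(-\infty,\infty]$ do not involve $X^i$. It is constant if $\kappa\le0$.

Fix $\mathbf a'$ and condition on the other sources. By (3), replacing $d_i(\mathbf a)/\lambda$ with $d_i(\mathbf a')$ cannot decrease the expectation. Do this for each $i$ in turn, and then take the infimum over $\mathbf a'$.

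(ii) Choose $a'$ and a finite $\kappa$ that violate (3). Put
$$q=\mathbb P(\|X-a'\|^2>\kappa),\qquad D=\mathbb E\big[\|X-a'\|^2\,\mathbb I(\|X-a'\|^2\le\kappa)\big].$$
For some $\varepsilon>0$,
$$\mathbb E\min\{\|X-a\|^2,\lambda\kappa\}\ge\lambda(D+\kappa q+2\varepsilon).$$
In particular, $q<1$. Give the second source variance $\varepsilon$, and take $B=\lfloor qT\rfloor+1$, which is less than $T$ for large $T$.

Charging $\lambda\kappa$ for each transmission adds at most $\lambda\kappa B$ to the cost. Hence
$$\mathcal J(a,a^2)\ge T\,\mathbb E\min\{\|X-a\|^2,\lambda\kappa\}-\lambda\kappa B\ge\lambda T(D+2\varepsilon)-\lambda\kappa.$$

For comparison, center the first estimator at $a'$ and the second at its mean. Send only the first source, and do so whenever $\|X^1_t-a'\|^2>\kappa$ and energy remains. This costs at most
$$T(D+\varepsilon)+\mathbb E\|X-a'\|^2\sum_{t=1}^T\mathbb P\big(\mathrm{Bin}(t-1,q)\ge B\big).$$
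The sum is $o(T)$ by the law of large numbers. Taking $T$ large proves the claim. ∎

## V. A sharp inequality for Gaussian windows

The following functional form of the non-symmetric (B)-theorem [9]–[12] is included for completeness.

**Lemma 2.** Let $h$ be a positive multiple of a log-concave pdf, and define
$$\mathcal F(y,s)=\log\int h(x)\exp\big(-e^{2s}\|x-y\|^2/2\big)\,dx.$$
Then $\Psi(s)=\sup_y\mathcal F(y,s)$ is concave. Suppose moreover that the pdf proportional to $h(x)e^{-\|x-m\|^2/2}$ has mean $m$ and covariance of trace $v$. Then
$$\mathcal F(y,1)\le\mathcal F(m,0)-v\quad\text{for all }y.$$

*Proof.* See Appendix B. ∎

Define $\mathcal L(a,\gamma)=\mathbb Ee^{-\gamma\|X-a\|^2}$ and $\mathcal L^*(\gamma)=\sup_a\mathcal L(a,\gamma)$.

**Lemma 3.** If $X$ has a log-concave pdf $p$ with mean $b$, then
$$\mathcal L^*(e^2\gamma)\le\mathcal L(b,\gamma)\quad\text{for all }\gamma>0.$$

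*Proof.* By scaling, take $\gamma=1/2$. We may assume that $X$ is bounded, since conditioning on growing balls preserves log-concavity and both the pdfs (in $L^1$) and their means converge.

Let $Y=X+\xi$, where $\xi$ is an independent standard Gaussian vector, and put
$$m=\mathbb E[X\mid Y],\qquad v=\mathbb E\big[\|X-m\|^2\mid Y\big],\qquad\beta=Y-m.$$
Since $\mathbb E[Y\cdot m]=\mathbb E[Y\cdot X]=\mathbb E\|X\|^2$, we have
$$\mathbb Em=b,\qquad\mathbb E\beta=0,\qquad\mathbb E[\beta\cdot m]=\mathbb E\|X\|^2-\mathbb E\|m\|^2=\mathbb Ev.\tag{4}$$

Fix $Y$, and define
$$h(x)=p(x)e^{\beta\cdot(x-m)},\qquad Q=\int h(x)e^{-\|x-m\|^2/2}dx.$$
Completing the square shows that $Q^{-1}h(x)e^{-\|x-m\|^2/2}$ is the conditional pdf of $X$ given $Y$. Its mean is $m$, so Lemma 2 gives, for every $a$,
$$\int h(x)e^{-e^2\|x-a\|^2/2}dx\le Qe^{-v}.\tag{5}$$

Let $\tilde a$ be the mean of the pdf proportional to $p(x)e^{-e^2\|x-a\|^2/2}$. This vector does not depend on $Y$. By Jensen's inequality, the left side of (5) is at least $\mathcal L(a,e^2/2)\,e^{\beta\cdot(\tilde a-m)}$. Jensen's inequality also gives
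$$\mathcal L(m,1/2)=Q\,\mathbb E\big[e^{-\beta\cdot(X-m)}\mid Y\big]\ge Q.$$
Combining these bounds,
$$\log\mathcal L(a,e^2/2)\le\log\mathcal L(m,1/2)+\big[\beta\cdot(m-\tilde a)-v\big].$$
The bracket has mean zero by (4). The function $\log\mathcal L(\cdot,1/2)$ is concave by Prékopa's theorem. Averaging over $Y$ therefore bounds the left side by $\log\mathcal L(b,1/2)$. ∎

*Remark 2.* Letting $\gamma\to\infty$ recovers Fradelizi's inequality. Independent exponential coordinates give equality in that limit, so the factor $e^2$ is optimal in every dimension.

## VI. Bounding the centering loss

We now pass from Gaussian windows to the windows in (1). Define
$$g(\theta)=\log\int_0^12se^{\theta s}ds=\log\frac{2\big((\theta-1)e^\theta+1\big)}{\theta^2}.$$
This function is convex with $g(0)=0$. The ratio $g(\theta)/\theta$ increases from $2/3$ to $1$ on $(0,\infty)$.

**Lemma 4.** Let $p$ be log-concave and $R>0$. There is $\theta\ge0$ with the following two properties.

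(a) For every $\gamma>0$, with $w=\theta/(2R\sqrt\gamma)$,
$$\mathcal L^*(e^2\gamma)\le\mathcal G(b,R)\,(1+\sqrt\pi w+w^2)\,e^{w^2-g(\theta)}.\tag{6}$$

(b) Given $K\ge1$, let $w\ge0$ solve $\theta=2Kw\sqrt\ell$, where $\ell=1+\sqrt\pi w+w^2$. Then, for every $a$,
$$\mathcal G\Big(a,\frac R{Ke}\Big)\le\mathcal G(b,R)\exp\bigg(\frac\theta K\sqrt{1-\frac{1-\pi/4}{\ell}}-g(\theta)\bigg).\tag{7}$$

*Proof.* Scale so that $R=1$. The function $P(r)=\mathbb P(\|X-b\|\le r)$ is positive for $r>0$, and it is log-concave by Prékopa's theorem. Since $0<\mathcal G(b,1)\le P(1)$, we can choose $\theta\ge0$ such that $\tilde P(r)=P(1)e^{\theta(r-1)}$ satisfies
$$\int_0^12r\tilde P(r)\,dr=\int_0^12rP(r)\,dr=\mathcal G(b,1).\tag{8}$$
Equivalently, $\tilde P(r)=\mathcal G(b,1)e^{\theta r-g(\theta)}$.

The function $\log(P/\tilde P)$ is concave and vanishes at $1$. By (8), it is nonnegative somewhere in $(0,1)$. Hence there is $r_0\in[0,1)$ such that $P\ge\tilde P$ on $(r_0,1)$ and $P\le\tilde P$ elsewhere. It follows that
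$$\int_0^\infty(P-\tilde P)\,re^{-\gamma r^2}dr\le e^{-\gamma r_0^2}\int_0^1(P-\tilde P)\,r\,dr=0.$$
Therefore
$$\mathcal L(b,\gamma)=\int_0^\infty2\gamma re^{-\gamma r^2}P(r)\,dr\le\mathcal G(b,1)\,e^{w^2-g(\theta)}\int_{\mathbb R}2(t+w)_+e^{-t^2}dt.$$
As a function of $w$, the last integral has value $1$ and derivative $\sqrt\pi$ at zero. Its second derivative is $2e^{-w^2}\le2$. It is thus at most $1+\sqrt\pi w+w^2$, and Lemma 3 gives (6).

For (b), the inequality $z\le e^{z-1}$ implies $(1-s)_+\le\ell^{-1}e^{\ell-1-\ell s}$. Hence
$$\mathcal G\big(a,1/(Ke)\big)\le\ell^{-1}e^{\ell-1}\mathcal L^*(e^2K^2\ell).$$
Apply (6) with $\gamma=K^2\ell$. The factors $\ell$ cancel, and
$$\ell-1+w^2=w(\sqrt\pi+2w)=w\sqrt{4\ell-4+\pi}.$$
Substituting $w=\theta/(2K\sqrt\ell)$ gives (7). ∎

For scalar sources a direct comparison is available.

**Lemma 5.** If $X$ has a log-concave pdf on $\mathbb R$ with mean $b$, then for all $a$ and all $r>0$,
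$$\mathbb P(|X-a|\le r)\le\mathbb P(|X-b|<er).$$

*Proof.* By truncation, translation and reflection, assume that $X$ is bounded, $b=0$ and $a\le0$. The functional
$$\mu\mapsto\mu([a-r,a+r])-\mu((-er,er))$$
is linear and upper semicontinuous. By localization (Appendix A), it suffices to check point masses at $x\ge0$ and centered log-affine pdfs on intervals.

A point $x\ge0$ in $[a-r,a+r]$ also lies in $(-er,er)$. The claim is immediate for uniform pdfs. Any other log-affine pdf becomes, after an affine change of variable, proportional to $e^{-x}$ on some interval $[0,L]$. Its mean then satisfies $b\le\min\{1,L/2\}$, and the heaviest interval of length $2r$ is $[0,2r]$.

If $er\ge b$, then $(b-er,b+er)$ contains $(0,2r)$. Otherwise it lies inside $[0,L]$, and its unnormalized mass is
$$2e^{-b}\sinh(er)\ge2r\ge1-e^{-2r}.\qquad∎$$

*Proof of Theorem 2.* (i) We show that the exponent in (7) is nonpositive for $K=\sqrt2$.

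If $\theta\ge1.6$, then $g(\theta)/\theta\ge g(1.6)/1.6>0.7077>1/\sqrt2$, which suffices.

If $\theta\le1.6$, then $w\sqrt\ell\le0.566$. This forces $w<0.42$ and $\ell<1.921$, so $(1-\pi/4)/\ell>1/9$. The exponent is then at most $2\theta/3-g(\theta)\le0$.

(ii) By Lemma 5, each $(X_j-b_j)^2$ is stochastically smaller than $e^2(X_j-a_j)^2$. Stochastic order is preserved by independent sums. Now use (1).

(iii) Suppose the claim fails. Then there are $K>1$, log-concave vectors $X_j$ of diverging effective dimension, and points $a_j$ and radii $R_j$ such that
$$\mathcal G_j(b_j,R_j)<\mathcal G_j\big(a_j,R_j/(Ke)\big).\tag{9}$$
Normalize so that $b_j=0$ and $\mathbb E\|X_j\|^2=1$. Pass to a subsequence with $R_j\to R\in[0,\infty]$.

The Lee–Vempala bound (Appendix A) gives $\sup_a\operatorname{Var}\|X_j-a\|\to0$. Also, $\mathbb E\|X_j-a\|^2\ge1$ for every $a$. By Chebyshev's inequality,
$$\|X_j\|\to1\text{ in probability},\qquad\sup_a\mathbb P(\|X_j-a\|\le1-\delta)\to0\quad\text{for all }\delta>0.\tag{10}$$
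In particular, $\mathcal L_j^*(\gamma)\to e^{-\gamma}$ for each fixed $\gamma$.

Let $\theta_j$ be given by Lemma 4 at radius $R_j$. Since $g(\theta)/\theta\to1$, (7) and (9) show that $\theta_j$ is bounded. Put $\gamma_j=1/(2R_j^2)$. Then (6), applied with $\gamma=\gamma_j/e^2$, yields a constant $C$ such that
$$\mathcal L^*_j(\gamma_j)\le C\,\mathcal G_j(0,R_j).\tag{11}$$
Each value of $R$ leads to a contradiction.

- *Case $R=0$.* Since $(1-s)_+\le e^{-s}$, (11) gives $\mathcal L_j^*(2\gamma_j)/\mathcal L_j^*(\gamma_j)\ge1/C$. By Lemma 2, the ratio $\mathcal L_j^*(2\gamma)/\mathcal L_j^*(\gamma)$ is nonincreasing in $\gamma$. As $\gamma_j\to\infty$, we obtain $e^{-\gamma}\ge1/C$ for every $\gamma>0$, which is false.
- *Case $0<R\le1$.* The right side of (11) tends to zero by (10). The left side is at least $e^{-\gamma_j}$ by Jensen's inequality, and this stays away from zero.
- *Case $R>1$.* Inequality (9) reads
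$$\mathbb E\min\{\|X_j\|^2,R_j^2\}>\mathbb E\min\{K^2e^2\|X_j-a_j\|^2,R_j^2\}.$$
The left side is at most $1$. By (10), the lower limit of the right side is at least $\min\{K^2e^2,R^2\}>1$.

(iv) An interval of length $2r$ can be moved toward $m$, without losing mass, until it contains $m$. It then lies in $[m-2r,m+2r]$. Now use (1). ∎

## VII. Illustrative examples

The examples exploit the conflict between abundant and scarce energy. The next lemma gives the constraint that each regime puts on the center.

**Lemma 6.** Let $p$ be a pdf on $\mathbb R^n$. If $p\le u$ near $a$ and $p\ge u'>0$ near some point $a'$, then
$$\Lambda(p,a)\ge(u'/u)^{2/n}.\tag{12}$$
Moreover, for every $a$,
$$\Lambda(p,a)\ge1+\|a-b\|^2/\operatorname{tr}\Sigma.\tag{13}$$

*Proof.* For (12), let $r\to0$ in (2). For (13), take $\kappa=\infty$ and $a'=b$ in (3). ∎

**Example 1 (Exponential sources).** Let $p(x)=e^{-\sum_jx_j}$ on the positive orthant. Here $p(b)=e^{-n}$ and $\sup p=1$. Thus (12) gives $\Lambda(p,b)\ge e^2$.

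**Example 2 (A narrow cone).** Let $p_n\propto e^{-x_1}$ on
$$\mathbb K_\delta=\{x\in\mathbb R^n:\ |x_j|<\delta x_1\text{ for }j=2,\dots,n\},\qquad\delta=n^{-3/4}.$$
This pdf is log-concave. Its first coordinate is Gamma$(n)$, so $b=(n,0,\dots,0)$. The covariance is diagonal, with first entry $n$ and remaining entries $\delta^2n(n+1)/3$. Hence $\operatorname{tr}\Sigma\sim n^{3/2}/3$, and the effective dimension is asymptotic to $\sqrt n/3$.

Suppose that $\Lambda(p_n,a)\le e^2$. Then (13) forces $a_1\ge n-O(n^{3/4})$. Applying (12) with interior points $a'$ approaching the apex gives $\Lambda(p_n,a)\ge e^{2a_1/n}$. Therefore
$$\inf_a\Lambda(p_n,a)\ge e^{2-O(n^{-1/4})}.$$

**Example 3 (Scalar unimodal sources).** Let $p(x)=sx^{s-1}$ on $(0,1)$, where $0<s<1$. This pdf diverges at $0$ and is bounded near every other point. By (12), $\Lambda(p,a)=\infty$ for $a\ne0$. By (13),
$$\Lambda(p,0)\ge\mathbb EX^2/\operatorname{Var}X=(1+s)^2,$$
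which tends to $4$ as $s\to1$.

**Example 4 (Planar unimodal sources).** Let $p\propto x_1^{-1/2}$ on $\{0<x_1<1,\ |x_2|<\delta x_1\}$, where $0<\delta<1$. The sets $\{p>t\}$ are triangles. As in Example 3, only $a=0$ can have finite loss.

Since $\mathbb P(X_1\le t)=t^{3/2}$ on $[0,1]$, we have $\mathcal G(0,r)\le r^{3/2}$. The event $X_1>1-\delta$ has probability at least $\delta$, and on it $\|X-(1,0)\|^2\le2\delta^2$. Thus $\mathcal G((1,0),2\delta)\ge\delta/2$. By (2),
$$\big(2\delta\sqrt{\Lambda(p,0)}\big)^{3/2}\ge\delta/2.$$
Hence $\Lambda(p,0)\to\infty$ as $\delta\to0$.

**Example 5 (Polynomial tails).** Fix $\alpha>2$ and let $p_n\propto(1+x_1)^{-(n+\alpha)}$ on $\mathbb K_{1/n}$. Then $p_n^{-1/(n+\alpha)}$ is convex. The coordinate $X_1$ is distributed as a ratio $\Gamma_n/\Gamma_\alpha$ of independent Gamma variables. The remaining coordinates have total norm at most $X_1/\sqrt n$, so the variance is finite.

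Suppose that $\Lambda(p_n,a_n)\le M<\infty$ along a subsequence. By (12), $a_n$ lies in the closed cone and $(1+a_{n,1})^2\le M$. Thus $\|a_n\|$ is bounded. With $W=1/\Gamma_\alpha$, it follows that in distribution
$$\|X-a_n\|/n\to W,\qquad\|X-(n,0,\dots,0)\|/n\to|W-1|.$$
Passing to the limit in (2) at radius $nr$ gives
$$\mathbb E\big(1-W^2/(Mr^2)\big)_+\ge\mathbb E\big(1-(W-1)^2/r^2\big)_+.$$
The pdf of $W$ is continuous, vanishes at $0$ and is positive at $1$. As $r\to0$, the left side is $o(r)$ while the right side has order $r$. This contradiction shows that $\inf_a\Lambda(p_n,a)\to\infty$.

*Proof of Theorem 3.* Examples 1, 2 and 3 give the lower bounds in parts (i), (ii) and (iii). Parts (ii), (iii) and (iv) of Theorem 2 give the matching upper bounds. Examples 4 and 5 prove part (iv). ∎

## VIII. Extensions

Suppose that source $i$ has weight $w_i>0$ and communication cost $c_i\ge0$. Suppose also that its packets arrive independently with probability $s_i>0$, and that a lost packet is received as $\varnothing$.

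The proof of Lemma 1 carries over. The scheduler now sends a source maximizing $s_iw_id_i-c_i$ when this quantity exceeds a threshold. The one-step cost remains homogeneous, and as a function of $d_i$ it has the form
$$u+(1-s_i)w_id_i+s_iw_i\min\{d_i,\kappa\}.$$
Inequality (3) applies to both terms that contain $d_i$. Theorem 1(i), and with it the guarantees of Theorem 2, therefore hold in this setting with the same constants.

## IX. Conclusions

For independent memoryless log-concave sources, the architecture of [1] stays within a factor $2e^2$ of the global optimum when it is centered at the means. No rule that selects the center from the density can guarantee less than $e^2$. The mean guarantees $e^2$ for independent coordinates, and asymptotically for large effective dimension. Unimodality alone gives the factor $4$ on the line and no finite factor in the plane.

Two questions remain open. Over all log-concave densities, we have located the worst-case loss only in $[e^2,2e^2]$. We also do not know the best factor for fixed centers that are tuned to the energy model.

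## Appendix A: Auxiliary results

**Prékopa's theorem [17].** Marginals of log-concave functions are log-concave. In particular, so are convolutions.

**Brascamp–Lieb inequality [18].** If $\nu\propto e^{-V}$ with $V$ smooth and $\nabla^2V\succeq\gamma I\succ0$, then $\operatorname{Var}_\nu f\le\gamma^{-1}\mathbb E_\nu\|\nabla f\|^2$ for smooth $f$.

**Density lemma [9].** For such $\nu$, let $Lu=\Delta u-\nabla V\cdot\nabla u$. The set $\{Lu:u\in C_c^\infty\}$ is dense among the mean-zero functions in $L^2(\nu)$.

**Localization [19].** Consider the log-concave probability measures on a compact interval that have nonnegative mean. A convex, upper semicontinuous functional attains its maximum over this class either at a point mass at some $x\ge0$, or at a mean-zero measure with a log-affine pdf on a subinterval.

**Lee–Vempala bound [14].** There is a universal constant $C$ such that $\operatorname{Var}f(X)\le C\sqrt{\operatorname{tr}(\Sigma^2)}$ for every log-concave $X$ and every $1$-Lipschitz $f$. For effective dimension $d$, the right side is at most $C\operatorname{tr}\Sigma/\sqrt d$.

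## Appendix B: Proof of Lemma 2

### A. A variance inequality

We follow the method of [9]. Let $\nu\propto e^{-V}$ with $V$ smooth and $\nabla^2V\succeq I$. We claim that every polynomial $f$ satisfies
$$\operatorname{Var}_\nu f\le\tfrac12\mathbb E_\nu\|\nabla f-\mathbb E_\nu\nabla f\|^2+\|\mathbb E_\nu\nabla f\|^2.\tag{14}$$

Assume $\mathbb Ef=0$. For $u\in C_c^\infty$, write $\nabla u=q+z$ with $q=\mathbb E\nabla u$. Bochner's formula, followed by the Brascamp–Lieb inequality for each $\partial_ju$, gives
$$\mathbb E(Lu)^2\ge\mathbb E\|\nabla^2u\|_{\mathrm{HS}}^2+\mathbb E\|\nabla u\|^2\ge2\mathbb E\|z\|^2+\|q\|^2.$$
Integrating by parts,
$$\begin{aligned}\mathbb Ef^2-\mathbb E(f+Lu)^2&=2\mathbb E[\nabla f\cdot\nabla u]-\mathbb E(Lu)^2\\&\le2\mathbb E\big[(\nabla f-\mathbb E\nabla f)\cdot z\big]-2\mathbb E\|z\|^2+2q\cdot\mathbb E\nabla f-\|q\|^2.\end{aligned}$$
Completing both squares bounds this by the right side of (14). By the density lemma, $\mathbb E(f+Lu)^2$ can be made arbitrarily small, which proves the claim.

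### B. Concavity

Convolve $h$ with a Gaussian pdf of covariance $\varepsilon I$ and multiply by $e^{-\varepsilon\|x\|^2/2}$. These approximations converge to $h$ in $L^1$, so the corresponding functions $\Psi$ converge pointwise. We may therefore assume that $h$ is smooth and positive, with $-\nabla^2\log h\succeq\varepsilon I$.

With $\gamma=e^{2s}$, the Brascamp–Lieb inequality gives
$$\nabla_y^2\mathcal F\preceq\Big(\frac{\gamma^2}{\gamma+\varepsilon}-\gamma\Big)I\prec0.$$
Thus $\mathcal F(\cdot,s)$ has a unique maximizer $y(s)$, which is smooth in $s$.

By translation and scaling, it suffices to show that $\Psi''(0)\le0$ when $y(0)=0$. In that case $\nabla_y\mathcal F(0,0)=0$, which says that $\nu\propto h(x)e^{-\|x\|^2/2}$ has mean zero. Put $\zeta=y'(0)$. Then
$$\Psi''(0)=\frac{d^2}{dt^2}\mathcal F(t\zeta,t)\Big|_{t=0}=\operatorname{Var}_\nu\big(\zeta\cdot x-\|x\|^2\big)-2\mathbb E_\nu\|x\|^2-\|\zeta\|^2.$$
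This is nonpositive by (14).

### C. The tangent bound

Return to a general $h$. The function $\mathcal F(\cdot,0)$ is concave, and by hypothesis its gradient vanishes at $m$. Hence $\Psi(0)=\mathcal F(m,0)$.

The differentiable function $\mathcal F(m,\cdot)$ lies below the concave function $\Psi$ and touches it at $0$. Therefore $\Psi$ is differentiable there, with $\Psi'(0)=\partial_s\mathcal F(m,0)=-v$. Concavity gives $\Psi(1)\le\mathcal F(m,0)-v$. ∎
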